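# The Limits of Rerouting in Online Bottleneck Routing Games: Tight Bounds for Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bottleneck routing games in which unit-demand players arrive one at a time and never leave. The social cost is the largest number of paths on an edge. Choosing paths by exponential costs, with no rerouting, is known to be $O(\log|E|)$-competitive. We show that if $r\ge1$ path changes per player are allowed on average, then the optimal competitive ratio is
$$\Theta\left(1+\frac{\log |E|}{\log(2+r/\log |E|)}\right).$$
The lower bound holds for randomized algorithms with unlimited computation, in directed acyclic networks where all paths are allowed. Thus $O(\log|E|)$ reroutings per player gain at most a constant factor, and a constant ratio requires $|E|^{\Omega(1)}$ of them. If paths have length at most $L$ and $r\le L^{1-\delta}$ for a fixed $\delta>0$, the optimal ratio is the smaller of this bound and $\Theta(\log L)$. With $N$ players, a fixed ratio $\alpha\ge1$ takes $\Theta(N^{1/\lfloor\alpha\rfloor})$ reroutings per player. The matching algorithms are deterministic, but only the $O(\log L)$ algorithm is computationally efficient.

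## I. Introduction

In a *bottleneck routing game*, each player selects one path from its source to its destination. The social cost is the congestion $C$, the largest number of paths that share an edge. It is compared with the optimal congestion $C^*$.

Kannan and Busch [1] proposed to charge a player the exponential cost $\sum_{e\in p}2^{C_e}$, where $p$ is its path and $C_e$ is the congestion of edge $e$. They showed that greedy path changes lead to a Nash equilibrium. They also bounded the price of anarchy by $O(\log L\cdot\log|E|)$, where $L$ is the largest allowed path length and $E$ is the edge set. A short calculation, given in Corollary 4.4, shows that these equilibria are within a constant factor of optimal once $C^*\ge\log|E|$.

These guarantees apply after the players have finished moving. In an operating network, new players keep arriving, and every path change disturbs a live connection. If no change is allowed, the best possible ratio $C/C^*$ is $\Theta(\log|E|)$, and exponential costs attain it [4]. If changes are free, the optimum can be restored after each arrival. We ask what happens between these extremes: *how many path changes does it take to keep the congestion low?*

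When all paths have length one, a constant number of changes per player gives a constant ratio [9]. One might hope that some choice of utility costs, or at least some central coordinator, does nearly as well in general networks. We show that this is impossible, and we determine the tradeoff.

### A. Contributions

We consider unit demands, identical edges, and arrivals only. Let $\alpha(m,r)$ be the best competitive ratio on networks with at most $m$ edges, when $r$ reroutings per player are allowed on average and computation is unrestricted. Our main result, Theorem 4.8, is that for all $r\ge1$,
$$\alpha(m,r)=\Theta\left(1+\frac{\log m}{\log(2+r/\log m)}\right).$$
In particular:

| Reroutings per player | Optimal ratio |
|---|---|
| $O(\log m)$ | $\Theta(\log m)$ |
| $\log^c m$, for fixed $c>1$ | $\Theta(\log m/\log\log m)$ |
| $2^{\sqrt{\log m}}$ | $\Theta(\sqrt{\log m})$ |
| $m^{\gamma}$, for fixed $0<\gamma\le1$ | $\Theta(1/\gamma)$ |

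If paths have length at most $L\le m$ and $1\le r\le L^{1-\delta}$ for a fixed $\delta>0$, the optimal ratio is
$$\Theta\left(\min\left\{\log L,\ \frac{\log m}{\log(2+r/\log m)}\right\}\right).$$

For constant ratios we find the exact exponent in the number $N$ of players (Theorem 4.3). Ratio $\alpha$ takes $\Theta(N^{1/\lfloor\alpha\rfloor})$ reroutings per player. For example, ratio $2$ takes $\Theta(\sqrt N)$, while any fixed ratio below $2$ takes $\Theta(N)$.

The lower bounds are the main contribution. They hold in directed acyclic networks that are known in advance, with all paths allowed. They survive when each player is replaced by any number of copies, so they are not an integrality effect. They apply to every online algorithm, and hence to best response dynamics under any utility costs.

The difficulty in proving them is that one rerouting can repair all the known mistakes along a path. We therefore reveal the mistakes of each player in many disjoint time intervals, while mistakes from different time scales meet on a common edge. The network must also prevent a player from taking shortcuts along the routes of other players.

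### B. Related Work

Bottleneck routing games were studied by Banner and Orda [2] and by Busch and Magdon-Ismail [3]. Offline, randomized rounding gives ratio $O(\log m/\log\log m)$ [17], and there is a matching hardness result for directed graphs [16]. The local lemma gives bounds that depend only on the path length [18].

Aspnes et al. [4] gave the $O(\log m)$-competitive online algorithm and a matching lower bound without rerouting. Awerbuch et al. [7] obtained a logarithmic ratio for connections of unknown duration, using logarithmically many reroutings each; see also [8].

Gupta, Kumar and Stein [9] obtained a constant ratio with constant amortized reassignment for unit jobs. For single-source flows they obtained a constant ratio while rerouting along a number of edges proportional to the total length of an offline solution. Krishnaswamy, Li and Suriyanarayana [10] extended this line of work to unrelated machines and generalized flows.

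The algorithm of Bhattacharya et al. [11] for packing and covering constraints can be applied with one variable per path. Given a bound on the optimum, it keeps a splittable routing within a constant factor of that bound and moves $O(L\log m)$ units of flow per player. We know of no earlier result for arrivals only that excludes a constant ratio with polylogarithmically many reroutings.

Several of our tools are borrowed:

- The merging algorithm of Section III-B is the method of Bentley and Saxe [12]. They proved lower bounds within a class of merging schemes, whereas ours apply to all routing algorithms.
- Section III-A builds on the potential of [4] and the admission threshold of [6].
- Our gadgets are variants of the halving adversary of [4], [5], and our use of epochs resembles that of Fredman and Saks [13].
- Forcing unique routes by strict convexity goes back to Behrend [14]. Hesse [15] used it in directed graphs.

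### Outline of Paper

Section II defines the model. Section III gives the algorithms. Section IV proves the lower bounds and derives the tight results. Section V concludes.

## II. Definitions

### A. Path Routings

Let $G=(V,E)$ be a directed graph with at most $m$ edges, where $m\ge2$. Player $i$ has a source, a different destination, and a nonempty *strategy set* $\mathcal P_i$ of simple paths between them. We write $L\ge2$ for an upper bound on the lengths of these paths. A game is *unrestricted* if each $\mathcal P_i$ contains all paths from the source to the destination.

A *routing* assigns a path $p_i\in\mathcal P_i$ to each player. The number of its paths that use edge $e$ is $C_e$, and its *congestion* is $C=\max_eC_e$. Logarithms are in base two, and $[b]=\{0,\dots,b-1\}$.

### B. Online Routing Games

The graph is known in advance. Players arrive one at a time and reveal their strategy sets. After arrival $t$, an *online algorithm* outputs a routing of the first $t$ players. Its congestion is $C(t)$, and the optimal congestion for these players is $C^*(t)$. Note that $C^*(t)$ is nondecreasing and that $t\le m\,C^*(t)$.

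A *rerouting* occurs whenever a player has different paths in two consecutive outputs. An algorithm uses *$r$ reroutings per player* if, for every input and every $t$, the expected number of reroutings during the first $t$ arrivals is at most $rt$. It is *$\alpha$-competitive* if $\mathbb E\,C(t)\le\alpha\,C^*(t)$ for every input and every $t$. Inputs do not depend on the random choices of the algorithm.

Let $\alpha(m,L,r)$ be the infimum of the achievable ratios, and let $\alpha(m,r)=\alpha(m,m,r)$. Our upper bounds are deterministic and allow arbitrary strategy sets. Our lower bounds allow randomization and use only unrestricted games.

## III. Rerouting Algorithms and their Congestion

### A. Exponential Costs with Ranks

First suppose that we are given an integer $B$, a guess for the optimal congestion. Set
$$\theta=48L^2,\qquad h=\lfloor2B\log\theta\rfloor+1 .$$
Each player has a *rank*, initially $0$. Let $H_j(e)$ count all past placements of a player on a path through $e$ that were made at one of the ranks $j,j+2,j+4,\dots$. These counters never decrease. A player of rank $j$ sees the edge costs
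$$w_j(e)=\left(1+\frac1{2B}\right)^{H_j(e)}.$$

A new player is unplaced. While there is an unplaced player, choose one, let $j$ be its rank, and do the following.

1. Find its cheapest path under $w_j$. If the cost is at most $\theta$, *place* the player on that path. Otherwise *promote* it to rank $j+1$.
2. *Evict* every placed player whose path has an edge with $H_{j'}(e)>2h$, where $j'$ is that player's rank. An evicted player becomes unplaced and keeps its rank.

**Lemma 3.1.** *Whenever the loop stops, the congestion is at most $4h$. If the $n$ players that have arrived admit a routing of congestion at most $B$, then there have been at most $n/(10L)$ promotions and evictions in total.*

**Proof.** Consider the players of even rank on an edge $e$, and let $j$ be their least rank. All of them are counted in $H_j(e)$, and $H_j(e)\le2h$ by the eviction rule. The same holds for odd ranks. This proves the first claim.

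For the second claim, stop the process after any finite number of iterations. Fix paths $p_i^*$ of congestion at most $B$. Let $n_j$ be the number of players that have reached rank $j$, and let $f_j$ be the number of evictions at rank $j$. Put
$$S_j=\sum_{j'\ge j}(n_{j'}+f_{j'}).$$
There have been at most $S_j$ placements at ranks $j$ and above.

A placement on $e$ at rank $j$ requires $w_j(e)\le\theta$, and hence $H_j(e)\le h-1$. So $e$ receives at most $h$ placements at rank $j$ and causes at most $h$ evictions at that rank. If it causes any, it has received more than $h$ placements at ranks at least $j+2$. Summing over the edges gives
$$f_j\le LS_{j+2}.\tag{1}$$

Let $\bar w_j(e)=\min\{w_j(e),\theta\}$ and $\Phi_j=\sum_e(\bar w_j(e)-1)$. Initially $\Phi_j=0$. Three kinds of placements increase $2B\Phi_j$.

- The first placement of player $i$ at rank $j$ adds at most the cost of its path. This cost is at most $\min\{\theta,w_j(p_i^*)\}$, which is at most the final value of $\sum_{e\in p_i^*}\bar w_j(e)$. These placements add at most $Ln_j+B\Phi_j$ in total.
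- There are at most $f_j$ repeated placements at rank $j$. Each adds at most $\theta$.
- There are at most $S_{j+2}$ placements at ranks at least $j+2$. Each adds at most $L\theta$.

With (1), this gives $B\Phi_j\le LS_j+2L\theta S_{j+2}$.

If player $i$ was promoted from rank $j$, then $\sum_{e\in p_i^*}\bar w_j(e)\ge\theta$ from that time on. Hence $(\theta-L)n_{j+1}\le B\Phi_j$. Since $\theta-L\ge\theta/2$,
$$n_{j+1}\le\frac{S_j}{24L}+4LS_{j+2}.$$
Using (1) again,
$$S_{j+1}=n_{j+1}+f_{j+1}+S_{j+2}\le\frac{S_j}{24L}+6LS_{j+2}.$$
We have $S_j=0$ for large $j$, so downward induction gives $S_{j+1}\le S_j/(12L)$ for every $j$. The number of promotions and evictions is
$$S_0-n=f_0+S_1\le LS_2+S_1\le\frac{S_0}{11L}.$$
Therefore $S_0-n\le n/(11L-1)\le n/(10L)$. ∎

**Theorem 3.2.** *There is a deterministic $O(\log L)$-competitive algorithm that uses at most $1/(10L)$ reroutings per player. It performs $O(N)$ cheapest-path computations for $N$ players.*

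**Proof.** Run the process in phases, starting with $B=1$. Suppose that handling the $n$-th arrival of a phase would take the number of promotions and evictions in that phase above $n/(10L)$. Then discard the tentative changes and freeze all earlier players. Double $B$, reset the counters, and start a new phase with the new player.

By Lemma 3.1, this happens only when $B<C^*(t)$. So the values of $B$ used so far sum to less than $4C^*(t)$. Each phase contributes $O(B\log L)$ to the congestion. Every rerouting requires an eviction, and every cheapest-path computation ends in a placement or a promotion. ∎

### B. Merging

Any subset of the players can be routed with congestion at most $C^*(t)$. Following [12], we keep a few blocks of players and route each block optimally.

**Theorem 3.3.** *For every integer $k\ge1$ there are deterministic algorithms with the following guarantees:*

*(a) ratio $k+1$, with $km^{1/k}$ reroutings per player;*

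*(b) ratio $k$, with at most $kN^{1+1/k}$ reroutings during the first $N$ arrivals, for every $N$.*

**Proof.** For (a), keep blocks $0,\dots,k$. At arrival $t$, block $j$ has capacity $c_j=C^*(t)\,m^{j/k}$. Add the new player to block $0$. While the current block exceeds its capacity, move all its players to the next block. This stops because $c_k\ge t$.

If it stops at block $0$, give the new player any path. If it stops at a block $j\ge1$, route that block optimally, ignoring the other blocks. Every block then has congestion at most $C^*(t)$.

When block $j\ge1$ is routed, it has at most $c_j$ players, and at least $c_{j-1}$ of them have just entered it. Charge $c_j/c_{j-1}=m^{1/k}$ to each of these. No player is charged more than $k$ times.

For (b), use blocks $1,\dots,k$ with capacities $c_j=t^{j/k}$, and add new players to block $1$. The same argument applies with $c_0=1$. Each charge is at most $N^{1/k}$. ∎

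These algorithms compute optimal routings, which is NP-hard in general.

## IV. The Price of Limited Rerouting

### A. Epochs

Both lower bounds use a schedule with a depth $d$, a branching factor $b$ and an alphabet size $q$.

The *steps* are the words over $[b]$ of length at most $d$. They are ordered lexicographically, with each word preceding its extensions. The *epoch* $w$ is the interval of steps that have $w$ as a prefix. We write $w_{\le j}$ and $w_{<j}$ for the prefixes of $w$ of lengths $j$ and $j-1$.

At each nonempty step $w$, a *symbol* $\xi(w)\in[q]$ is drawn uniformly and independently. For a word $w$ of length $j\ge0$, put
$$\Xi(w)=\xi(w_{\le1})\,\xi(w_{\le2})\cdots\xi(w_{\le j}).$$
At step $w$ a fixed number of players arrive, possibly none, and their endpoints are determined by $w$ and $\Xi(w)$. Thus everything that happens before epoch $w$, including the routing, is independent of the symbols drawn in that epoch.

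A construction also specifies a fixed set of *tests*. A test $\tau$ has a fixed step and a *target edge*, which may depend on the symbols. Let $C_\tau$ be the congestion of the algorithm's routing at the end of that step.

Each player $i$ is given a family of pairwise disjoint epochs, all later than its arrival. For each such epoch $w$, it is given one test whose step lies in $w$. The pair $(i,w)$ is *exposed* if the path of $i$ just before epoch $w$ contains the target edge of this test.

**Lemma 4.1.** *If an execution has $X$ exposed pairs and $R$ reroutings, then $\sum_\tau C_\tau\ge X-R$.*

**Proof.** Discard an exposed pair $(i,w)$ if $i$ is rerouted during epoch $w$. The epochs of a player are disjoint, so at most $R$ pairs are discarded. For each remaining pair, player $i$ still uses the target edge at the step of the test. Different pairs of the same player have different tests. So the loads of the target edges, each taken at the step of its test, sum to at least $X-R$. ∎

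### B. Constant Ratios

**Lemma 4.2.** *Fix an integer $k\ge1$ and $0<\varepsilon\le1$. For every integer $b\ge2$ there is a directed acyclic graph with $O(b^{k+1})$ edges and the following property. For every integer $M\ge1$ there is a random unrestricted input with $N=\Theta(Mb^k)$ players and $C^*(N)\le M$, on which any algorithm satisfying*
$$\mathbb E\,C(t)\le(k+1-\varepsilon)M\quad\text{for all }t$$
*makes at least $\varepsilon Mb^{k+1}/2$ reroutings in expectation. The implied constants depend only on $k$ and $\varepsilon$.*

**Proof.** Put $d=k+1$ and $q=\lceil2d/\varepsilon\rceil$.

*The graph.* For every grid point $\ell\in[b]^d$ and every $\sigma\in[q]^d$, create an edge called *cell* $(\ell,\sigma)$. The cells are vertex-disjoint.

A *line in direction $j$* is obtained by fixing all grid coordinates except the $j$-th. For each such line and each *address* $\sigma\in[q]^{j-1}$, create a chain of new nodes $z_0,\dots,z_b$. For $s\in[b]$, let $\ell$ be the point of the line with $\ell_j=s$. For every cell $(\ell,\sigma')$ such that $\sigma'$ extends $\sigma$, add an edge from $z_s$ to its tail and an edge from its head to $z_{s+1}$.

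Passing from one cell to the next increases one grid coordinate and leaves the others unchanged. So the graph is acyclic. Moreover, a path from $z_0$ to $z_b$ can move only in direction $j$. A cell is attached to just one chain of that direction. Hence such a path uses exactly one cell extending $\sigma$ at each point of the line, and every such choice of cells gives a path.

*The input.* Consider a step $w$ of length $j-1<d$. For each line in direction $j$ whose first $j-1$ coordinates are $w$, a group of $M(q-1)q^{d-j}$ players arrives. Their source and destination are the ends of that line's chain with address $\Xi(w)$. The total number of players is
$$N=Mb^{d-1}(q^d-1).$$

*The optimum.* One group passes through each grid point $\ell$ in each direction. Send the group of direction $j$ through the cells whose words first differ from $\Xi(\ell)$ at position $j$. There are $(q-1)q^{d-j}$ such cells, and we put $M$ players on each. Different directions use different cells. The congestion is therefore $M$.

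*The tests.* Each grid point $\ell$ is a test, with step $\ell$ and target cell $(\ell,\Xi(\ell))$. A player of direction $j$ is given the epoch $\ell_{\le j}$ and the test $\ell$, for each point $\ell$ of its line. These epochs are disjoint and follow its arrival.

Just before epoch $\ell_{\le j}$, the player uses a cell at $\ell$ that extends $\Xi(\ell_{<j})$. The other $d-j+1$ symbols of $\Xi(\ell)$ have not been drawn. So the pair is exposed with probability $q^{-(d-j+1)}$. Summing over players and tests,
$$\mathbb EX=b^d\,dM(1-1/q)\ge b^dM(d-\varepsilon/2).$$
By assumption, $\sum_\tau\mathbb E\,C_\tau\le b^dM(d-\varepsilon)$. Lemma 4.1 gives $\mathbb ER\ge\varepsilon Mb^d/2$. ∎

**Theorem 4.3.** *Fix a real number $\alpha\ge1$. Among $\alpha$-competitive algorithms, the least worst-case expected number of reroutings on inputs with at most $N$ players is*
$$\Theta\left(N^{1+1/\lfloor\alpha\rfloor}\right).$$
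*The lower bound holds for unrestricted games on directed acyclic graphs.*

**Proof.** Let $k=\lfloor\alpha\rfloor$. The upper bound is Theorem 3.3(b). For the lower bound, apply Lemma 4.2 with $\varepsilon=k+1-\alpha$, $M=1$, and the largest $b$ that gives at most $N$ players. ∎

This has a direct consequence for the games of [1]. Call a routing a *$\beta$-approximate Nash-routing* if no player can lower its cost $\sum_{e\in p_i}2^{C_e}$ by a factor greater than $\beta$.

**Corollary 4.4.** *Fix an integer $\beta\ge1$. Any online process that restores a $\beta$-approximate Nash-routing after each arrival makes $\Omega\big((N/\log N)^{1/(2\beta)}\big)$ expected path changes per player on some inputs with arbitrarily large $N$.*

**Proof.** Compare each player's cost with the cost of moving to its path in an optimal routing. Summing over the players gives
$$\sum_eC_e2^{C_e}\le2\beta C^*\sum_e2^{C_e}.$$
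With $y_e=C_e-2\beta C^*$, this says that $\sum_ey_e2^{y_e}\le0$. Every term is at least $-1/2$, so $C\le2\beta C^*+\log|E|$. Now apply Lemma 4.2 with $k=2\beta$, $\varepsilon=1/2$ and $M=\lceil2\log|E|\rceil=O(\log N)$. ∎

### C. The Full Tradeoff

The grid construction has two weaknesses when its depth grows. Most players are exposed with exponentially small probability, and each player is tested at only one time scale. The next construction removes both.

Fix integers $k\ge1$ and $b\ge2$, and use the schedule with $d=k$ and $q=2$.

**Tracks.** A *track* is a directed path with $2^{k+1}-1$ edges. Its odd-numbered edges are its *cells*, named by the words of $\{0,1\}^k$ in lexicographic order. For a binary word $\sigma$ of length at most $k$, *segment* $\sigma$ is the subpath from the first to the last cell with prefix $\sigma$. Segments $\sigma0$ and $\sigma1$ are vertex-disjoint.

Put
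$$K=(2b)^k,\qquad Q=kbK^2.$$
Create a separate track $T(\ell,g,y)$ for each word $\ell\in[b]^k$, each *gap* $g\in\{1,\dots,b-1\}$, and each *position* $y\in[2Q]^3$.

**Chains.** For $u\in[b]^k$, list in a fixed order all pairs $(j,g)$ with $1\le j\le k$, $g\ge1$ and $u_j+g\le b-1$:
$$(j_1,g_1),\dots,(j_n,g_n),\qquad n=n(u)\le k(b-1).$$
Let $\ell^s$ be the word obtained from $u$ by adding $g_s$ to coordinate $j_s$. The words $\ell^1,\dots,\ell^n$ are distinct.

A *type* is a pair $(u,\sigma)\in[b]^k\times\{0,1\}^k$. Number the types $1,\dots,K$, and give type number $a$ the vector
$$v_a=(1,a,a^2).$$

For each type $a=(u,\sigma)$ and each $x\in[Q]^3$, create *chain* $(a,x)$. It has new nodes $z_0,\dots,z_{n+1}$ and an edge from $z_n$ to $z_{n+1}$. For $1\le s\le n$, its *$s$-th track* is
$$T(\ell^s,\ g_s,\ x+sv_a).$$
This position lies in $[2Q]^3$ by the choice of $Q$. The two *options* of the chain in this track are the segments $\sigma_{<j_s}0$ and $\sigma_{<j_s}1$. For each option, add an edge from $z_{s-1}$ to its first node and an edge from its last node to $z_s$.

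This completes the graph, which we call $G_{k,b}$.

**Lemma 4.5.** *The graph $G_{k,b}$ is acyclic and has at most $(2b)^{14k}$ edges. For each chain, every path from $z_0$ to $z_{n+1}$ contains an entire option in each track of the chain, and has length at most $b\,2^{k+3}$. Conversely, every choice of one option per track gives such a path, which uses no other track edges.*

**Proof.** A path can pass from one track to another only through a chain node. If this node belongs to a chain of type $a'$, the position changes by $v_{a'}$. The first coordinate of the position increases, so the graph is acyclic.

Consider a path between the ends of chain $(a,x)$. The case $n=0$ is trivial. Otherwise its first track has position $x+v_a$, and its last track has position $x+nv_a$. Let $a_1,\dots,a_p$ be the types of the chain nodes that it visits between these tracks. Then
$$v_{a_1}+\dots+v_{a_p}=(n-1)v_a.$$
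The first coordinate gives $p=n-1$. The other two give
$$\sum_i(a_i-a)^2=\sum_ia_i^2-2a\sum_ia_i+pa^2=0.$$
So all these nodes belong to chains of type $a$.

A track $T(\ell,g,y)$ is attached to at most one chain of type $a$, and at only one index $s$. Indeed, $\ell$ determines $s$, and then $y$ determines $x$. By induction, the path visits $z_0,\dots,z_n$ in order, and it stays in the $s$-th track between $z_{s-1}$ and $z_s$. It enters this track at the start of an option and leaves at the end of an option. The first option ends strictly before the second begins, so the path contains at least one of them entirely. The converse is immediate from the construction.

The part of the path from $z_{s-1}$ to $z_s$ has at most $2^{k-j_s+3}$ edges. Each value of $j_s$ occurs at most $b-1$ times. So the total length is at most $(b-1)2^{k+3}+1\le b\,2^{k+3}$.

The tracks have at most $16bKQ^3$ edges, and the chains have at most $5kbKQ^3$. Since $kb\le K$ and $K\ge4$, the total is at most
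$$21(kb)^4K^7\le21K^{11}\le K^{14}.\qquad∎$$

**The input.** Fix an integer $M\ge1$. Players arrive only at steps $u$ of length $k$. Let $a$ be the type $(u,\Xi(u))$. For every $x\in[Q]^3$, there arrive $M$ players whose source and destination are the ends of chain $(a,x)$. We call these chains *active*. The number of players is $N=MQ^3b^k$.

Suppose that an active chain with word $u$ uses the track $T(\ell,g,y)$ through the pair $(j,g)$. We say that it has *level* $j$ in this track. Since $u_{<j}=\ell_{<j}$, its options there are
$$\Xi(\ell_{<j})\,0\qquad\text{and}\qquad\Xi(\ell_{<j})\,1.\tag{2}$$
Since $u_j<\ell_j$, its players arrive before the symbol $\xi(\ell_{\le j})$ is drawn.

**Lemma 4.6.** *For every outcome of the symbols, $C^*(N)\le M$.*

**Proof.** A track $T(\ell,g,y)$ has at most one active chain of each level $j$. Indeed, $\ell$, $g$ and $j$ determine $u$. Then $u$ determines the active type, and $y$ determines $x$.

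Send the players of this chain through the option in (2) whose last symbol differs from $\xi(\ell_{\le j})$. The cells of this segment first differ from $\Xi(\ell)$ at position $j$. Thus different levels use disjoint segments. Every edge outside the tracks belongs to a single chain. ∎

**Lemma 4.7.** *If an algorithm uses $r\le k(b-1)/8$ reroutings per player, then on this random input $\mathbb E\,C(t)\ge kM/64$ for some fixed $t$.*

**Proof.** Each track $T(\ell,g,y)$ is a test. Its step is $\ell$, and its target is its cell $\Xi(\ell)$. There are $8Q^3b^k(b-1)$ tests.

Consider a player that arrives at step $u$. For each pair $(j,g)$ in its list, give it the epoch
$$u_1\cdots u_{j-1}\,(u_j+g),$$
together with the corresponding track of its chain. These epochs all follow step $u$. None of these words is a prefix of another, so the epochs are pairwise disjoint.

Fix such an epoch $\ell_{\le j}$. By Lemma 4.5, the player's path just before the epoch contains one of the options (2). The symbol $\xi(\ell_{\le j})$ is uniform and independent of the past. So with probability at least $1/2$, the path contains the segment $\Xi(\ell_{\le j})$. This segment contains the target cell, whatever the later symbols are. Hence each pair is exposed with probability at least $1/2$.

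The average of $n(u)$ over $u\in[b]^k$ is $k(b-1)/2$. Therefore
$$\mathbb EX\ge\frac{Nk(b-1)}4,\qquad \mathbb ER\le\frac{Nk(b-1)}8.$$
By Lemma 4.1, some test satisfies
$$\mathbb E\,C_\tau\ge\frac{Nk(b-1)/8}{8Q^3b^k(b-1)}=\frac{kM}{64}.\qquad∎$$

We can now prove the main result.

**Theorem 4.8.** *For $m\ge2$ and $r\ge1$, let*
$$F(m,r)=\frac{\log m}{\log(2+r/\log m)}.$$

*(a) $\alpha(m,r)=\Theta(1+F(m,r))$.*

*(b) For $r+1\le L\le m$,*
$$\alpha(m,L,r)=\Omega\left(1+\min\left\{\log\frac L{r+1},\,F(m,r)\right\}\right).$$

*(c) For every fixed $\delta>0$, if $2\le L\le m$ and $r\le L^{1-\delta}$, then*
$$\alpha(m,L,r)=\Theta\big(\min\{\log L,\,F(m,r)\}\big).$$

*The lower bounds hold for randomized algorithms in unrestricted games on directed acyclic graphs. The upper bounds are deterministic.*

**Proof.** Write $\lambda=\log m$ and $\rho=\log(2+r/\lambda)\ge1$, so that $F=\lambda/\rho$.

*Lower bounds.* Put $\kappa=F/256$. For an integer $1\le k\le\kappa$, let $b=2+\lfloor8r/k\rfloor$. Then $r\le k(b-1)/8$. By Lemmas 4.6 and 4.7, the competitive ratio on $G_{k,b}$ is at least $k/64$.

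We check the size of this graph. The function $k\mapsto k\log(4+16r/k)$ is increasing, and
$$\log(4+16r/\kappa)\le\log\big(4096\rho\,(2+r/\lambda)\big)=12+\log\rho+\rho\le14\rho.$$
Hence $14k\log(2b)\le196\kappa\rho\le\lambda$. By Lemma 4.5, $G_{k,b}$ has at most $m$ edges. The paths of the players have length at most
$$b\,2^{k+3}\le(r+1)2^{k+6}.$$

For (a), take $k=\lfloor\kappa\rfloor$. For (b), take $k=\lfloor\min\{\kappa,\ \log(L/(r+1))-6\}\rfloor$. If the chosen $k$ is less than $1$, the trivial lower bound $1$ suffices. The lower bound in (c) follows from (b) and the trivial bound, because $\log(L/(r+1))\ge\delta\log L-1$.

*Upper bounds.* Theorem 3.2 gives the ratio $O(\log L)$, which is $O(\log m)$. If $r<4\lambda$, this is $O(F)$.

If $r\ge4\lambda$, take $k=\lceil\lambda/\log(r/\lambda)\rceil$. Then $k\le\lceil\lambda/2\rceil\le\lambda$ and $m^{1/k}\le r/\lambda$, so $km^{1/k}\le r$. Theorem 3.3(a) gives the ratio $k+1$. This is $O(1+F)$, since $\log(r/\lambda)\ge\rho/2$.

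In (c) we have $r\le m$, so $F\ge1/2$. The better of the two algorithms gives the stated bound. ∎

The graph $G_{k,b}$ does not depend on $M$. So the lower bounds of Theorem 4.8 remain valid if the competitive guarantee allows any additive term that depends only on the graph.

## V. Conclusions

We have determined, up to constant factors, how the optimal competitive ratio for online congestion in directed networks depends on the network size and the rerouting budget. With $O(\log|E|)$ reroutings per player, no algorithm is asymptotically better than choosing each path once by exponential costs. With larger budgets, merging and reoptimizing blocks of players is asymptotically optimal. Utility costs can make equilibria nearly optimal, but no choice of costs keeps them within a constant factor under arrivals without polynomially many moves per player in the worst case.

Our results have three limits. The dependence on $L$ is tight only for $r\le L^{1-\delta}$, and we do not know whether the term $\log(L/r)$ is correct as $r$ approaches $L$. The merging algorithms solve NP-hard subproblems, so the tradeoff for polynomial-time algorithms may be different. Finally, the lower bounds carry over to undirected graphs with prescribed strategy sets, by forgetting the edge directions, but they do not address unrestricted games on undirected graphs.
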